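\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\diver}{div}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\numberwithin{equation}{section}

\title{Vacuum and Global Convergence of\\ Mean-Field Stein Variational Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
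\maketitle

\begin{abstract}
For a kernel of Sobolev order $s>1$ on the $d$-dimensional torus, the mean-field limit of Stein Variational Gradient Descent is known to converge at a polynomial rate that improves with the smoothness of the data, provided it starts close to the target. We study the flow far from the target, where the zeros of the initial density turn out to be decisive. Our main result is a speed limit. If $s>d/2$ and $s\ge3/2$, then for \emph{every} smooth target and \emph{every} bounded initial density supported in a ball, the relative entropy is not $O(t^{-\alpha})$ for any $\alpha>1/(2s-2)$. For kernels with bounded gradient this threshold is at most $1/(d-1)$, however smooth the data are, and it is sharp for $s=2$. We also show that, for all $s>1$, bounded solutions exist globally but need not converge in $L^2$, which answers two questions of Chizat, Colombo, Colombo and Fern\'andez-Real. In the opposite direction, from any smooth and strictly positive density the local rates hold with no smallness assumption, in every dimension, for Mat\'ern kernels of sufficiently small fixed bandwidth.
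\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD)~\cite{LW16} moves a cloud of particles toward a target $\pi\propto e^{-V}$, along a velocity field built from $\nabla V$ and a positive definite kernel. With infinitely many particles and vanishing step size, it becomes a nonlocal continuity equation for a density $\rho_t$, along which the relative entropy $\cH(\rho_t|\pi)$ decreases~\cite{Liu17,LLN19}.

This paper is about the speed of that decrease when the initial density $\bar\rho$ is far from $\pi$. We work on the torus $\T^d$ with Riesz and Mat\'ern kernels of order $s$, whose symbols behave like $|\xi|^{-2s}$ at high frequency. The particle algorithm needs a kernel with bounded gradient, which means $s\ge (d+1)/2$.

\paragraph{What is known: fast convergence near the target}
The flow converges weakly~\cite{Kor20,CCCF26a}. For Coulomb kernels, $s=1$, the entropy decays exponentially~\cite{CSW24,CCCF26a}. For $s>1$, Chizat, Colombo, Colombo and Fern\'andez-Real~\cite[Theorem~2.2]{CCCF26a} proved that
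\begin{equation}\label{eq:local}
\cH(\rho_t|\pi)\lesssim t^{-\frac{\gamma}{s-1}}
\end{equation}
when $\bar\rho\in H^\gamma$ with $\gamma>\max\{d/2,s-1\}$, the potential is regular enough, and the initial entropy is small in terms of $\|\bar\rho\|_{H^\gamma}$. Near the target, enough smoothness therefore buys any polynomial rate in any dimension.

\paragraph{What is not known: the flow far from the target}
The first problem raised in~\cite[Section~5]{CCCF26a} is to remove the smallness assumption. It is left open there whether $L^2$ convergence holds globally, and whether solutions exist for all times when $1<s<d/2+1$. There are good reasons for optimism. The entropy dissipation controls $\|\rho_t-\pi\|^2_{H^{1-s}}$ whether or not $\rho_t$ has zeros, and for $s=1$ the exponential rate holds for every bounded density. One may thus expect an initial transient followed by~\eqref{eq:local}. Our question is:
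\begin{center}
\emph{Does the local theory describe the long-time behavior of the flow from a general initialization?}
\end{center}

\paragraph{Main results}
The answer is no, and the obstruction is vacuum. We first show that bounded solutions are global for every $s>1$ (Proposition~\ref{prop:gwp}). Our main result (Theorem~\ref{thm:main}) is then a lower bound. If $\bar\rho$ is supported in a ball, or merely vanishes on a coordinate hyperplane, then
\begin{equation}\label{eq:intro-main}
\limsup_{t\to\infty}\ t^{\alpha}\,\cH(\rho_t|\pi)=\infty\qquad\text{for every }\alpha>\frac1{2s-2}.
\end{equation}
This holds for all such densities and all smooth targets, in a range of $s$ that contains $s\ge(d+1)/2$ when $d\ge2$. In that practical range, no rate better than $t^{-1/(d-1)}$ is possible. A localized initialization thus suffers from a curse of dimensionality that smoothness cannot cure. Even a single zero of $\bar\rho$ rules out~\eqref{eq:local}. The threshold in~\eqref{eq:intro-main} is sharp for $s=2$ (Proposition~\ref{prop:sharp}).

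Vacuum can also prevent $L^2$ convergence altogether. For every $d\ge1$, every $s>1$ and every smooth target, some bounded densities arbitrarily close to $\pi$ in $L^2$ do not converge to $\pi$ in $L^2$ (Theorem~\ref{thm:L2}). The global theorem for $s=1$ therefore has no analogue in $L^2$ at any larger $s$.

In the absence of vacuum, the local rates can be recovered by a choice of kernel. If $\bar\rho$ is smooth and strictly positive, for instance uniform, then~\eqref{eq:local} holds at any distance from the target for a Mat\'ern kernel of small enough bandwidth (Theorem~\ref{thm:positive}). The bandwidth is constant in time, and $s>1$ and $d$ are arbitrary. With one and the same kernel and target, the uniform initialization then converges faster than every power of $t$, while every localized initialization obeys~\eqref{eq:intro-main}.

\paragraph{Related work}
Obstructions to exponential convergence for regular kernels were found in~\cite{DNS23}. For a uniform target, SVGD is a Wasserstein gradient flow of a kernel discrepancy. In that setting~\cite{CCCF26b} proves local rates for $s>1$ and exponential filling of holes for $s=1$. Lin and Rigollet~\cite{LR26} prove, for $C^2$ kernels, a global $o(1/t)$ rate for the weak energy that allows vacuum. They also construct solutions near equilibrium with two-sided polynomial decay. There, as in~\cite[Remark~2.3]{CCCF26a}, slow decay is a linear effect of the limited regularity of the datum. The bound~\eqref{eq:intro-main} is nonlinear and applies to analytic data. It also differs from the absence of rates uniform in the size of the initial support, shown for energy kernels in~\cite{RSW26}. The small-bandwidth limit of SVGD was proposed in~\cite{LLN19} and justified, in a weak topology and on bounded time intervals, in~\cite{CSW26}. Other recent long-time results add noise~\cite{BK26} or adapt the kernel to the target~\cite{TdH26}.

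\paragraph{Organization}
Section~\ref{sec:results} contains the statements and the ideas behind them. The two negative results are proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists what we do not settle. The appendices treat well-posedness, sharpness and positive data.

\section{Setting and main results}\label{sec:results}

\subsection{Setting}

Let $\T^d=\R^d/\Z^d$, let $V\in C^\infty(\T^d)$, and let $\pi\propto e^{-V}$ be a probability density. We fix $s>1$. The convolution operator $\cK=K*$ is one of
\[
\cK=(-\Delta)^{-s}\quad\text{(Riesz, zero on constants)},\qquad
\cK=(1-h^2\Delta)^{-s}\quad\text{(Mat\'ern, bandwidth $0<h\le1$)}.
\]
For $s=(d+1)/2$, the Mat\'ern kernel is a multiple of the periodization of $e^{-|x|/h}$. The flow is
\begin{equation}\label{eq:SVGF}
\partial_t\rho+\diver(\rho v)=0,\qquad v_t=-\cK(\nabla\rho_t+\rho_t\nabla V),\qquad \rho_0=\bar\rho .
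\end{equation}
We write $f=\rho/\pi$, $\bar f=\bar\rho/\pi$, $g=f-1$, and
\[
\diver_\pi w:=\pi^{-1}\diver(\pi w),\qquad Bu:=-\cK(\pi\nabla u),\qquad A:=\diver_\pi B .
\]
Both $A$ and $B$ annihilate constants, and $v=Bg$. The equation takes the two forms
\begin{equation}\label{eq:forms}
\partial_tf+v\cdot\nabla f=-f\,Af,\qquad\qquad \partial_tg+Ag=-\diver_\pi(gv).
\end{equation}
Let $X_t$ be the flow of $v$, and let $\cJ_t:=\exp\int_0^t(Af_\tau)\circ X_\tau\,d\tau$ be its Jacobian with respect to $\pi$. Then
\begin{equation}\label{eq:lagr}
f_t\circ X_t=\frac{\bar f}{\cJ_t},\qquad \int\varphi\,d\pi=\int(\varphi\circ X_t)\,\cJ_t\,d\pi\quad\text{for all bounded }\varphi.
\end{equation}
These objects are well defined for all times.

\begin{prop}[Global well-posedness]\label{prop:gwp}
Let $s>1$ and $\bar\rho\in\cP\cap L^\infty(\T^d)$. Then~\eqref{eq:SVGF} has a unique weakly continuous solution $\rho\in L^\infty_{\rm loc}([0,\infty);L^\infty)$. It satisfies $v\in C([0,\infty);C^1)$ and
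\[
\|f_t\|_{L^\infty}\le e^{Ct}\|\bar f\|_{L^\infty},\qquad C=C(d,\cK,V),
\]
and it is smooth if $\bar\rho$ is smooth. If $\bar\rho^n\to\bar\rho$ weakly-$*$ in $L^\infty$, then for each $t$ we have $\rho^n_t\to\rho_t$ weakly-$*$ and $\cJ^n_t\to\cJ_t$ uniformly.
\end{prop}

By~\eqref{eq:lagr}, $\cH(\rho_t|\pi)=\int\bar f\log(\bar f/\cJ_t)\,d\pi$. Differentiating gives the dissipation identity
\begin{equation}\label{eq:diss}
\frac{d}{dt}\cH(\rho_t|\pi)=-I(t),\qquad I(t):=\int g_t\,Ag_t\,d\pi=\|\cK^{1/2}(\pi\nabla g_t)\|_{L^2}^2 .
\end{equation}
We also recall from~\cite[Lemma~4.1]{CCCF26a} that
\begin{equation}\label{eq:HL2}
\frac{\|\rho-\pi\|_{L^2}^2}{2\max\{\|\rho\|_{L^\infty},\|\pi\|_{L^\infty}\}}\le\cH(\rho|\pi)\le\frac{\|\rho-\pi\|_{L^2}^2}{\min\pi}.
\end{equation}

\subsection{Statement of the main results}

Let $1\le q\le d$ be an integer. A closed set $Z\subset\T^d$ is a \emph{$q$-barrier} if it meets the image of every continuous map $\T^q\to\T^d$ homotopic to $x'\mapsto(x',0)$. A self-map of $\T^q$ homotopic to the identity is onto, so each set $\{x'\}\times\T^{d-q}$ is a $q$-barrier. In particular, a point is a $d$-barrier, and a hyperplane $\{x_1=c\}$ is a $1$-barrier. We say that $\bar\rho$ \emph{vanishes on $Z$} if it is continuous and equal to zero at each point of $Z$. A density supported in a ball of radius less than $1/2$ vanishes on a $1$-barrier.

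\begin{thm}[Speed limit imposed by vacuum]\label{thm:main}
Let $s>\frac d2$ and $s\ge\frac32$. Let $\bar\rho\in\cP\cap L^\infty(\T^d)$ vanish on a $q$-barrier. Then the solution of~\eqref{eq:SVGF} satisfies
\[
\limsup_{t\to\infty}\ t^\alpha\,\cH(\rho_t|\pi)=\infty\qquad\text{for every }\alpha>\frac{q}{2s-2}.
\]
By~\eqref{eq:HL2}, the same holds for $\|\rho_t-\pi\|_{L^2}^2$.
\end{thm}

\begin{rmk}[The smallness assumption is necessary]
The exponent in~\eqref{eq:local} exceeds $d/(2s-2)$ for every $\gamma>d/2$. By the case $q=d$, the estimate~\eqref{eq:local} fails for every continuous density that has a zero.
\end{rmk}

\begin{rmk}[Nearly empty regions]\label{rmk:near}
Let $\bar\rho$ be smooth and vanish on a $1$-barrier. The densities $(1-\delta)\bar\rho+\delta\pi$, $0<\delta<1$, are positive and bounded in every $H^\gamma$. By Proposition~\ref{prop:gwp}, their entropies at time $t$ tend to $\cH(\rho_t|\pi)$ as $\delta\to0$. Hence no bound $Ct^{-\alpha}$ with $\alpha>1/(2s-2)$ can hold for positive data with a constant independent of their minimum.
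\end{rmk}

The threshold cannot be lowered in general. The value $s=2$ below is the distance-like kernel in dimension three.

\begin{prop}[Sharpness for $s=2$]\label{prop:sharp}
Let $\cK=(-\Delta)^{-2}$ and $\pi=1$. Let $\bar\rho$ be a smooth even function of $x_1$ alone, positive except for a nondegenerate zero at $x_1=0$. Then $\cH(\rho_t|\pi)=O(t^{-\alpha})$ for every $\alpha<\frac12=\frac1{2s-2}$.
\end{prop}

The second theorem concerns bounded densities, the class in which global convergence holds for $s=1$~\cite[Theorem~2.5]{CCCF26a}.

\begin{thm}[Failure of global $L^2$ convergence]\label{thm:L2}
Let $d\ge1$ and $s>1$. For every $\eps>0$ there is a probability density $\bar\rho\le2\pi$ with $\|\bar\rho-\pi\|_{L^2}\le\eps$ such that
\[
\limsup_{t\to\infty}\|\rho_t-\pi\|_{L^2}>0 .
\]
\end{thm}

The last theorem is the positive counterpart.

\begin{thm}[Global convergence from positive densities]\label{thm:positive}
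Let $d\ge1$, $s>1$ and $n_0:=\lceil 6s+2d+5\rceil$. Let $\bar\rho\in\cP\cap H^{n_0}(\T^d)$ be strictly positive. There is $h_0>0$, depending only on $d$, $s$, $V$, $\min\bar\rho$ and $\|\bar\rho\|_{H^{n_0}}$, such that the following holds for the Mat\'ern kernel of any bandwidth $h\le h_0$. For each integer $n\ge n_0$ with $\bar\rho\in H^n$,
\begin{equation}\label{eq:positive}
\|\rho_t\|_{H^n}\le C,\qquad \cH(\rho_t|\pi)\le Ce^{-t/C}+C\Big(\frac{h^{2s}}{1+t}\Big)^{\frac n{s-1}}\qquad\forall t\ge0,
\end{equation}
where $C$ does not depend on $t$ or $h$.
\end{thm}

\subsection{Link with partial regularity and ideas of the proof}

The operator $A$ damps the frequency $\lambda$ at the rate $\lambda^{2-2s}$. At time $t$, the flow has thus had time to act on lengths larger than
\[
\ell(t)=t^{-\frac1{2s-2}}.
\]
Zeros of the density are transported and never removed. If the vacuum keeps a thickness $\ell(t)$ around a set of codimension $q$, it carries an entropy of order $\ell(t)^q$, which is the claimed rate. The difficulty is that the nonlinear flow might squeeze the vacuum much faster. The dissipation identity only bounds $\int_0^t\|v\|_{H^s}$ by $O(\sqrt t)$, which leaves room for stretching far beyond any power of $t$. We have no uniform bound on the density either.

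We argue by contradiction, in the spirit of the partial regularity theory of Caffarelli, Kohn and Nirenberg~\cite{CKN82}. If the entropy decays faster than $\ell(t)^q$ by a power of $t$, a maximal function argument produces a flat $q$-dimensional torus $\Gamma$ near which little entropy is dissipated, at every scale and all late times. The key estimate, Proposition~\ref{prop:quiet}, shows that near such points particles move by much less than $\ell(t)$ between times $t$ and $2t$. It holds however wild the solution is elsewhere. Since the vacuum must meet $\Gamma$ at all times, some empty trajectory stays trapped near a point of $\Gamma$. The sign of the interaction then bounds the density near that point, and the deformation of the flow there remains bounded. The vacuum therefore keeps its thickness, and this contradicts the key estimate.

Theorem~\ref{thm:L2} has a different mechanism. For $s>1$ the velocity gradient does not see fine oscillations of the density. A fine dust of mass $m$, placed in the vacuum, is compressed by a factor $1/m$ before it resists. This gives it a squared $L^2$ norm of order one.

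For Theorem~\ref{thm:positive}, the flow follows a uniformly parabolic equation until it is close to $\pi$. Positivity is what makes that equation uniformly parabolic.

\section{Proof of the main results}\label{sec:proof}

Implicit constants in this section may depend on $d$, $s$, $\cK$, $V$ and the fixed parameters $M$, $\eps$ below. They never depend on the solution, on the base point $x_0$, or on dyadic indices, except where the text says so. Functions on $\T^d$ are identified with periodic functions on $\R^d$, and convolutions are taken on $\R^d$.

\subsection{Basic estimates on the linearized operator}

Fix a smooth radial function $\chi$ equal to $1$ on $\{|\xi|\le1\}$ and supported in $\{|\xi|\le2\}$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$, and set $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$ for $j\ge1$. Put
\[
\kappa_j:=2^{-j(2s-2)},\qquad N:=\lceil d+s+2\rceil,\qquad \phi_j(y):=2^{jd}(1+2^j|y|)^{-N-d-1}.
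\]
Given a base point $x_0$, we measure size at scale $2^{-j}$ by Peetre's maximal function~\cite{Pee75},
\[
[u]_j:=\sup_{y\in\R^d}\frac{|u(x_0+y)|}{(1+2^j|y|)^N}.
\]
Directly from the definitions,
\begin{equation}\label{eq:peetre}
[\phi_j*|u|]_j\lesssim[u]_j,\qquad [u]_j\le2^{N(i-j)_+}[u]_i,\qquad \phi_j*\phi_k\lesssim\phi_j\quad(k\ge j).
\end{equation}
Let $\Psi^\mu$ denote the pseudodifferential operators on $\T^d$ with symbols in $S^\mu_{1,0}$. We use the standard kernel bounds~\cite{Tay81}: uniformly for $Q$ in a bounded subset of $\Psi^\mu$, and for every $M$,
\begin{equation}\label{eq:kernel}
|\Delta_jQu|\lesssim2^{j\mu}\,\phi_j*|u|,\qquad |\Delta_jQ\Delta_iu|\lesssim2^{j\mu-M|i-j|}\,\phi_j*|\Delta_iu| .
\end{equation}

We have $B\in\Psi^{1-2s}$. The operator $A\in\Psi^{2-2s}$ is classical and elliptic, with principal symbol $c_0\pi(x)|\xi|^{2-2s}$ for some $c_0>0$. It is self-adjoint and nonnegative on $L^2(\pi)$. If $Au=0$, then $\pi\nabla u$ is a constant vector, which must be zero because $\nabla u$ has zero mean. So the null space of $A$ consists of the constants. Let $\Pi u:=\int u\,d\pi$, and define
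\[
\Lambda:=(A+\Pi)^{-\frac1{2s-2}},\qquad P_t:=e^{-t(A+\Pi)} .
\]

\begin{lem}\label{lem:semigroup}
We have $\Lambda^\mu\in\Psi^\mu$ for all $\mu\in\R$. If $Q\in\Psi^\mu$ and $Q'\in\Psi^{\mu'}$, then for every $M$ and all $t\ge0$,
\begin{equation}\label{eq:semigroup}
[\Delta_jQP_tQ'u]_j\lesssim\frac{2^{j(\mu+\mu')}}{(1+\kappa_jt)^2}\sum_{i\ge0}2^{-M|i-j|}[\Delta_iu]_i .
\end{equation}
\end{lem}

\begin{proof}
The operator $(A+\Pi)^{-1}$ is classical, elliptic, self-adjoint and positive, of order $2s-2>0$. By Seeley's theorem~\cite{See67}, its real powers are classical elliptic operators of the corresponding orders. This is the first claim.

For a positive self-adjoint classical elliptic operator $\Lambda$ of order one, the map $\psi\mapsto\psi(\Lambda)$ sends bounded sets of symbols of order $\mu$ on $\R$ to bounded subsets of $\Psi^\mu$; see~\cite{Str72} and~\cite[Chapter~XII]{Tay81}. Here $P_t=\psi_t(\Lambda)$ with $\psi_t(\lambda)=\exp(-t\lambda^{2-2s})$, and
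\[
|\psi_t^{(n)}(\lambda)|\le C_n\lambda^{-n}(1+t\lambda^{2-2s})^{-2}\qquad(\lambda>0).
\]
After cutting $\psi_t$ off below the spectrum of $\Lambda$, we see that $\{P_t\}$ is bounded in $\Psi^0$ and $\{t^2P_t\}$ is bounded in $\Psi^{4s-4}$. Apply~\eqref{eq:kernel} and~\eqref{eq:peetre} to both families $QP_tQ'$ and $t^2QP_tQ'$.
\end{proof}

Since $\Pi g=0$, the function $F_t:=\Lambda^{1-s}g_t$ satisfies $I(t)=\|F_t\|^2_{L^2(\pi)}$. We regard $|F|^2$ as the density of dissipation. By~\eqref{eq:kernel},
\begin{equation}\label{eq:gvF}
|\Delta_jg|\lesssim2^{j(s-1)}\,\phi_j*|F|,\qquad |\Delta_jv|\lesssim2^{-js}\,\phi_j*|F| .
\end{equation}

The next lemma expresses that the interaction is repulsive: the fine structure of a nonnegative density can expand volumes strongly, but can hardly compress them.

\begin{lem}\label{lem:onesided}
There is $k_0$ such that, for every bounded $f=1+g\ge0$ and every $k\ge k_0$,
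\[
(1-S_k)Af\ge-C\kappa_k\,\phi_k*f,\qquad\qquad \phi_k*f\lesssim1+\phi_k*|S_kg| .
\]
\end{lem}

\begin{proof}
Write $Af=c_0(-\Delta)^{1-s}(\pi f)+Rf$ with $R\in\Psi^{1-2s}$. Let $e_k$ be the convolution kernel on $\R^d$ of
\[
E_k:=\frac1{\Gamma(s-1)}\int_0^{4^{-k}}\tau^{s-2}e^{\tau\Delta}\,d\tau .
\]
Splitting the integral dyadically gives $e_k(y)\gtrsim\sum_{i>k}\kappa_i2^{id}\mathbf 1_{|y|\le2^{-i}}$. The multiplier of $(1-S_k)(-\Delta)^{1-s}-E_k$ is $\kappa_k\omega(2^{-k}\xi)$ for a fixed Schwartz function $\omega$. Therefore
\[
c_0(1-S_k)(-\Delta)^{1-s}(\pi f)\ge c\,e_k*f-C\kappa_k\,\phi_k*f .
\]
For $j>k$ we have $\phi_j\lesssim\phi_k+\sum_{k<i\le j}2^{id}\mathbf 1_{|y|\le2^{-i}}$, and so $\sum_{j>k}\kappa_j\phi_j\lesssim\kappa_k\phi_k+e_k$. By~\eqref{eq:kernel},
\[
|(1-S_k)Rf|\lesssim\sum_{j>k}2^{-j}\kappa_j\,\phi_j*f\lesssim2^{-k}(\kappa_k\phi_k+e_k)*f .
\]
For large $k$ the term $c\,e_k*f$ absorbs the contribution of $e_k$ here, which proves the first inequality.

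For the second, take a nonzero Schwartz function $\vartheta\ge0$ with Fourier support in the unit ball, and set $\vartheta_k=2^{kd}\vartheta(2^k\cdot)$. Then $\phi_k*\vartheta_k$ is comparable to $\phi_k$, and $\vartheta_k*f=\vartheta_k*(1+S_kg)$.
\end{proof}

\subsection{Control of the flow at points of low dissipation}

At the base point $x_0$, and at each time, define
\[
a_j:=[\Delta_jg]_j,\qquad U:=\sum_{j\ge0}[\Delta_jv]_j,\qquad G_j^2:=\sum_{k\le j}\int_{\R^d}\frac{2^{kd}\,|F(x_0+y)|^2}{(1+2^k|y|)^{d+1}}\,dy .
\]
For $j\ge k$ we have $G_k^2\le G_j^2\lesssim2^{(j-k)d}G_k^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:FG}
(\phi_j*|F|)^2(x_0+y)\lesssim\phi_j*|F|^2(x_0+y)\lesssim(1+2^j|y|)^{d+1}G_j^2 .
\end{equation}

\begin{lem}\label{lem:product}
For every $j\ge0$,
\[
[\Delta_j(gv)]_j\lesssim U\sum_{k\le j+5}a_k+2^{-j}G_j^2 .
\]
\end{lem}

\begin{proof}
By the Fourier supports,
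\[
\Delta_j(gv)=\sum_{l\le j+3}\Delta_j(S_{j+5}g\,\Delta_lv)+\sum_{l>j+3}\ \sum_{|k-l|\le3}\Delta_j(\Delta_kg\,\Delta_lv).
\]
By~\eqref{eq:gvF}, the second sum is pointwise bounded by a constant times
\[
\sum_{l>j}2^{-l}\phi_j*\phi_l*|F|^2\lesssim2^{-j}\phi_j*|F|^2 .
\]
By~\eqref{eq:FG}, it contributes $O(2^{-j}G_j^2)$.

For the first sum it is enough, by~\eqref{eq:peetre}, to bound $[S_{j+5}g\,\Delta_lv]_j$. Where $|y|\le2^{-l}$ we have $|\Delta_lv(x_0+y)|\lesssim[\Delta_lv]_l$, so this region contributes at most $C[\Delta_lv]_l\sum_{k\le j+5}a_k$. Where $|y|>2^{-l}$, we use~\eqref{eq:gvF} and~\eqref{eq:FG} for both factors. Since $N\ge d+s+2$,
\[
\frac{|S_{j+5}g\,\Delta_lv|(x_0+y)}{(1+2^j|y|)^N}\lesssim\frac{2^{j(s-1)-ls}\,G_j^2}{(1+2^{j-l})^{N-d-1}}\lesssim2^{l-j}\,2^{-j}G_j^2 .
\]
Summing over $l\le j+3$ finishes the proof.
\end{proof}

Fix $\eps\in(0,1)$, and let $T_J:=1/\kappa_J$ be the time at which $\ell(t)=2^{-J}$. We call $x_0$ \emph{$J$-quiet} if
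\begin{equation}\label{eq:quiet}
\int_{T_{J-1}}^{T_{J+1}}\!\!\int_{B_r(x_0)}|F_t|^2\,dx\,dt\le2^{-(1+2\eps)J}\,(r^{d-1}+r^d)\qquad\forall r\ge2^{-J}.
\end{equation}
Let $\cB_J(R)$ be the closed ball of center $x_0$ and radius $R\,2^{-J}$. Fix also a nonnegative $\theta\in C_c^\infty(B_1)$ with $\int\theta=1$, and set $\theta_J=2^{Jd}\theta(2^J\cdot)$.

\begin{prop}\label{prop:quiet}
Let $s>\frac d2$ and $s\ge\frac32$. There are $\delta>0$ and $J_1$, independent of $x_0$, with the following property. If $J\ge J_1$ and $x_0$ is $J$-quiet, then with $k:=J+\lfloor\delta J\rfloor$,
\begin{gather}
\int_{T_J}^{T_{J+1}}\sup_{\cB_J(4)}\big(2^J|v_t|+|\nabla S_kv_t|+|S_kAf_t|\big)\,dt\lesssim2^{-\eps J/4},\label{eq:q1}\\
\sup_{\cB_J(4)}\phi_k*f_t\lesssim1,\qquad|\theta_J*g_t(x_0)|\lesssim2^{-\eps J/2}\qquad\forall t\in[T_J,T_{J+1}].\label{eq:q2}
\end{gather}
\end{prop}

\begin{proof}
Set $\eta:=2^{-\eps J}$ and $\nu:=2s+2+d(1+2/\eps)$, and define the weights
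\[
w_j:=2^{j-J}\quad(j\le J),\qquad w_j:=2^{\nu(j-J)}\quad(j>J).
\]
They satisfy $\sum_{i\le j+5}w_i\lesssim w_j$ and $w_i\le2^{\nu|i-j|}w_j$. Since $\|g\|_{L^1}\lesssim1$, the choice of $\nu$ gives, at all times,
\begin{equation}\label{eq:trivial}
a_j\lesssim2^{jd}\le\eta\,w_j\qquad\text{for }j\ge(1+\tfrac\eps2)J .
\end{equation}

\smallskip\noindent\textbf{Step 1: (A good starting time).}
Decomposing the integrals in $G_j^2$ into dyadic annuli and using~\eqref{eq:quiet}, we get
\begin{equation}\label{eq:Gint}
\int_{T_{J-1}}^{T_{J+1}}G_j^2\,dt\lesssim\eta^2w_j
\end{equation}
for $j\le J$. The same then holds for $j>J$, because $\nu\ge d$. Averaging $\sum_{j\le J}G_j^2/w_j$ in time, we find $t_0\in[T_{J-1},T_J]$ such that $G_j(t_0)^2\lesssim J\eta^2\kappa_J2^{j-J}$ for all $j\le J$.

By~\eqref{eq:gvF} and~\eqref{eq:FG}, $a_j\lesssim2^{j(s-1)}G_j$. At time $t_0$, this is $O(J\eta\,2^{(j-J)(s-1/2)})$ for $j\le J$ and $O(J\eta\,2^{(j-J)(s-1+d/2)})$ for $j>J$. As $s\ge\frac32$,
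\begin{equation}\label{eq:start}
a_j(t_0)\lesssim J\eta\,w_j\qquad\forall j\ge0 .
\end{equation}

\smallskip\noindent\textbf{Step 2: (Bootstrap).}
For $t\in[t_0,T_{J+1}]$, introduce the amplitude and the rescaled displacement
\[
Y(t):=\sup_{t_0\le\tau\le t}\ \sup_j\frac{a_j(\tau)}{w_j},\qquad W(t):=2^J\int_{t_0}^tU\,d\tau .
\]
Both are finite, $W$ is continuous, and $W(t_0)=0$. Lemma~\ref{lem:product} and~\eqref{eq:Gint} give
\begin{equation}\label{eq:source}
\int_{t_0}^t[\Delta_i(gv)]_i\,d\tau\lesssim w_i\big(2^{-J}YW+2^{-i}\eta^2\big).
\end{equation}
By~\eqref{eq:forms} and $\Pi g=0$,
\[
g_t=P_{t-t_0}g_{t_0}-\int_{t_0}^tP_{t-\tau}\diver_\pi(g_\tau v_\tau)\,d\tau .
\]
We apply~\eqref{eq:semigroup} with $M=\nu+2$, and insert~\eqref{eq:start} and~\eqref{eq:source}. This yields
\begin{equation}\label{eq:aj}
a_j(t)\lesssim w_j\big(J\eta+2^{j-J}YW\big).
\end{equation}
Next we apply $B$ to the same formula, use~\eqref{eq:semigroup} again, and integrate in time. Since
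\[
\int_0^\infty2^{j(1-2s)}(1+\kappa_jt)^{-2}\,dt=2^{-j},
\]
we obtain
\begin{equation}\label{eq:vj}
\int_{t_0}^t[\Delta_jv]_j\,d\tau\lesssim2^{-j}w_j\big(J\eta+2^{j-J}YW\big).
\end{equation}

We use~\eqref{eq:vj} only for $j\le J$, where $2^{-j}w_j=2^{-J}$. For $j>J$ we have $\phi_j\le2^{(j-J)d}\phi_J$. Hence~\eqref{eq:gvF} and~\eqref{eq:FG} bound both $[\Delta_jv]_j$ and $\sup_{\cB_J(4)}|\Delta_jv|$ by $C2^{-js}2^{(j-J)d/2}G_J$. As $s>\frac d2$,
\begin{equation}\label{eq:vhigh}
\int_{T_{J-1}}^{T_{J+1}}\sum_{j>J}\Big([\Delta_jv]_j+\sup_{\cB_J(4)}|\Delta_jv|\Big)d\tau\lesssim2^{-Js}\,T_J^{1/2}\,\eta=2^{-J}\eta .
\end{equation}
Similarly, we use~\eqref{eq:aj} for $j<(1+\frac\eps2)J$, where $2^{j-J}\le\eta^{-1/2}$, and~\eqref{eq:trivial} for the other indices. Altogether,
\[
Y\le CJ\eta+C\eta^{-1/2}\,YW,\qquad W\le CJ^2\eta+C\,YW .
\]
Let $J$ be large. As long as $W\le\eta^{3/4}$, the first inequality gives $Y\le2CJ\eta$, and then the second gives $W\le2CJ^2\eta<\eta^{3/4}$. By continuity of $W$, these bounds hold up to $T_{J+1}$. In particular,
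\begin{equation}\label{eq:YW}
Y(T_{J+1})+W(T_{J+1})\le\eta^{1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 3: (Bounds on the ball).}
Take $\delta:=\eps/(4\nu+4N)$, so that $2^{(\nu+N)(k-J)}\le\eta^{-1/4}$. On $\cB_J(4)$, any function satisfies $|u|\lesssim2^{N(j-J)_+}[u]_j$.

The bound on $v$ in~\eqref{eq:q1} follows from~\eqref{eq:vhigh} and~\eqref{eq:YW}. Since $Af=\diver_\pi v$, the estimate~\eqref{eq:semigroup} with $t=0$ gives $[\Delta_j\nabla v]_j+[\Delta_jAf]_j\lesssim2^jU$. So the other two terms in~\eqref{eq:q1} contribute at most $C2^{(N+1)(k-J)}W\lesssim\eta^{1/4}$.

Next, $[S_kg]_k\lesssim Yw_k$. By Lemma~\ref{lem:onesided}, on $\cB_J(4)$ we have
\[
\phi_k*f\lesssim1+2^{(\nu+N)(k-J)}Y\lesssim1 .
\]
Finally, $\theta$ is a Schwartz function, so $|\theta_J*\Delta_jg(x_0)|\lesssim2^{-(\nu+1)(j-J)_+}a_j$. Summing over $j$ gives $|\theta_J*g(x_0)|\lesssim Y\le\eta^{1/2}$.
\end{proof}

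\subsection{Proof of the speed limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\rho$ vanish on the $q$-barrier $Z$. Suppose that $\cH(\rho_t|\pi)\le C_0t^{-\alpha}$ for all $t>0$, with $\alpha>q/(2s-2)$. Choose $\eps\in(0,1)$ such that $\alpha(2s-2)\ge q+4\eps$.

\smallskip\noindent\textbf{Step 1: (A quiet torus).}
In this step constants may depend on $C_0$. Let $\mu_J$ be the measure on $\T^d$ with density $\int_{T_{J-1}}^{T_{J+1}}|F_t|^2dt$. By~\eqref{eq:diss}, its total mass is $O(2^{-(q+4\eps)J})$.

If $q<d$, consider the marginal of $\mu_J$ on the last $d-q$ coordinates. Its Hardy--Littlewood maximal function exceeds $2^{-(q+3\eps)J}$ only on a set of measure $O(2^{-\eps J})$. By the Borel--Cantelli lemma, some $x''\in\T^{d-q}$ lies in finitely many of these sets. Let $\Gamma:=\T^q\times\{x''\}$, or $\Gamma:=\T^d$ if $q=d$. For all large $J$, all $x_0\in\Gamma$ and $2^{-J}\le r<\frac12$,
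\[
\mu_J(B_r(x_0))\lesssim2^{-(q+3\eps)J}r^{d-q}\le2^{-(1+3\eps)J}r^{d-1}.
\]
For $r\ge\frac12$, the periodic extension of $\mu_J$ gives the ball a mass $O(2^{-(1+4\eps)J}r^d)$. Hence there is $J_0\ge\max\{J_1,k_0\}$ such that every point of $\Gamma$ is $J$-quiet for all $J\ge J_0$.

\smallskip\noindent\textbf{Step 2: (A trapped empty trajectory).}
For $t\ge T_{J_0}$, let $J(t)$ be the integer with $T_{J(t)}\le t<T_{J(t)+1}$. By~\eqref{eq:q1}, after enlarging $J_0$,
\[
\int_\tau^\infty\sup_{\cB_{J(t)}(4)}|v_t|\,dt<2^{-J(\tau)}\qquad\text{for all }\tau\ge T_{J_0}\text{ and }x_0\in\Gamma .
\]
Following a trajectory backward in time, we deduce that for $0\le R\le3$,
\begin{equation}\label{eq:confine}
X_t(z)\in\cB_{J(t)}(R)\quad\Longrightarrow\quad X_\tau(z)\in\cB_{J(\tau)}(R+1)\quad\forall\tau\in[T_{J_0},t].
\end{equation}

The map $x'\mapsto X_t^{-1}(x',x'')$ is homotopic to $x'\mapsto(x',0)$. As $Z$ is a $q$-barrier, for each $n$ there is $z_n\in Z$ with $x_n:=X_{T_n}(z_n)\in\Gamma$. Along a subsequence, $z_n\to z_*\in Z$ and $x_n\to x_*\in\Gamma$. We apply~\eqref{eq:confine} with $R=0$ at the base point $x_n$, and let $n\to\infty$. With the base point $x_0=x_*$, which we keep from now on, this gives
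\begin{equation}\label{eq:trapped}
X_\tau(z_*)\in\cB_{J(\tau)}(1)\qquad\forall\tau\ge T_{J_0}.
\end{equation}

\smallskip\noindent\textbf{Step 3: (The density stays bounded near $x_*$).}
Let $t\in[T_J,T_{J+1}]$ and $k=J+\lfloor\delta J\rfloor$. By Lemma~\ref{lem:onesided} and~\eqref{eq:q2},
\[
-Af_t\le|S_kAf_t|+C\kappa_k\qquad\text{on }\cB_J(4).
\]
By~\eqref{eq:q1}, the supremum of the right-hand side has a time integral of order at most
\[
\beta_J:=2^{-\eps J/4}+2^{-(2s-2)\delta J},
\]
which is summable in $J$. We integrate the first equation in~\eqref{eq:forms} along the trajectories in~\eqref{eq:confine} with $R=3$, and get
\[
f_t\le M_0:=C\|f_{T_{J_0}}\|_{L^\infty}\qquad\text{on }\cB_{J(t)}(3),\quad\text{for all }t\ge T_{J_0}.
\]

\smallskip\noindent\textbf{Step 4: (The deformation stays bounded near $x_*$).}
Let $t,J,k$ be as in Step~3, and let $j>k$. We have $\phi_j\lesssim\phi_k$ on $\{|y|\ge2^{-J}\}$. Hence, on $\cB_J(2)$,
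\[
|\Delta_j\nabla v_t|=|\Delta_j\nabla Bf_t|\lesssim\kappa_j\,\phi_j*f_t\lesssim\kappa_j(M_0+\phi_k*f_t)\lesssim\kappa_j(M_0+1).
\]
Summing over $j>k$ and adding~\eqref{eq:q1}, we find
\[
L:=\int_{T_{J_0}}^\infty\sup_{\cB_{J(t)}(2)}\big(|\nabla v_t|+|v_t|\big)\,dt\lesssim(M_0+1)\sum_J\beta_J<\infty .
\]

\smallskip\noindent\textbf{Step 5: (Contradiction).}
Let $n\ge J_0$, and let $z$ satisfy $X_{T_n}(z)\in\cB_n(1)$. By~\eqref{eq:confine} and~\eqref{eq:trapped}, both $X_\tau(z)$ and $X_\tau(z_*)$ lie in the convex set $\cB_{J(\tau)}(2)$ for $\tau\in[T_{J_0},T_n]$. Gr\"onwall's inequality and $|Af|\lesssim|\nabla v|+|v|$ give
\[
|X_{T_{J_0}}(z)-X_{T_{J_0}}(z_*)|\le2e^{L}\,2^{-n},\qquad f_{T_n}(X_{T_n}(z))\le e^{CL}f_{T_{J_0}}(X_{T_{J_0}}(z)).
\]
By~\eqref{eq:lagr}, the function $f_{T_{J_0}}$ is continuous and equal to zero at $X_{T_{J_0}}(z_*)$. Therefore $\sup_{\cB_n(1)}f_{T_n}\to0$, and $\theta_n*g_{T_n}(x_*)\to-1$. This contradicts~\eqref{eq:q2}.
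\end{proof}

\subsection{Proof of the failure of \texorpdfstring{$L^2$}{L2} convergence}

Persistence of density oscillations is familiar from viscous compressible flows~\cite{Ser91}. We combine it with a Baire category argument on extreme points, a device from the theory of differential inclusions~\cite{Cel80}.

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Fix a cube $\Omega$ with $0<\omega:=\pi(\Omega)\le\eps^2/\max\pi$. Define
\[
\mathcal C:=\Big\{\bar f:\ 0\le\bar f\le2,\ \ \bar f=1\text{ outside }\Omega,\ \ \int\bar f\,d\pi=1\Big\},\qquad \mathcal E:=\{\bar f\in\mathcal C:\ \bar f\in\{0,2\}\text{ on }\Omega\}.
\]
Each $\bar f\in\mathcal C$ gives a density $\bar\rho=\bar f\pi$ with $\|\bar\rho-\pi\|_{L^2}\le\eps$. The set $\mathcal E$ is closed in $L^1(\pi)$. It is also weakly-$*$ dense in $\mathcal C$: split $\Omega$ into small cubes, and in each of them replace $\bar f$ by twice an indicator function with the same $\pi$-integral.

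Suppose that $f_t\to1$ in $L^2(\pi)$ for every datum in $\mathcal C$. Then $\mathcal E$ is the union of the sets
\[
\mathcal E_T:=\big\{\bar f\in\mathcal E:\ \|f_t-1\|^2_{L^2(\pi)}\le\tfrac\omega8\ \ \forall t\ge T\big\},\qquad T\in\mathbb N .
\]
By~\eqref{eq:lagr}, $\|f_t-1\|_{L^2(\pi)}^2=\int\bar f^2\cJ_t^{-1}d\pi-1$. Proposition~\ref{prop:gwp} then shows that each $\mathcal E_T$ is closed. By Baire's theorem, some $\mathcal E_T$ contains all elements of $\mathcal E$ within $L^1(\pi)$-distance $r>0$ of some $\bar f^0\in\mathcal E$. The vacuum $E:=\{\bar f^0=0\}$ has measure $\pi(E)=\omega/2$.

Fix $0<m<\min\{\frac14,r/\omega\}$, and consider the solution starting from $\bar f:=(1-m)\bar f^0+m\in\mathcal C$. It gives the set $X_t(E)$ the constant mass $m\,\pi(E)$, and by assumption it converges to $\pi$ in total variation. So there is $t\ge T$ with
\[
\int_E\cJ_t\,d\pi=\pi(X_t(E))\le2m\,\pi(E).
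\]
By the Cauchy--Schwarz inequality, $\int_E\cJ_t^{-1}d\pi\ge\pi(E)/(2m)$.

Now take $\bar f^n\in\mathcal E$ converging weakly-$*$ to $\bar f$. The difference $\bar f^n-\bar f^0$ is nonnegative on $E$ and nonpositive elsewhere. Hence $\|\bar f^n-\bar f^0\|_{L^1(\pi)}\to m\omega<r$, and $\bar f^n\in\mathcal E_T$ for large $n$. On the other hand, $(\bar f^n)^2=2\bar f^n$ on $E$. By~\eqref{eq:lagr},
\[
\|f^n_t-1\|^2_{L^2(\pi)}\ge\int_{X^n_t(E)}\big((f_t^n)^2-2f^n_t\big)\,d\pi=\int_E2\bar f^n\Big(\frac1{\cJ^n_t}-1\Big)d\pi .
\]
Since $\cJ^n_t\to\cJ_t$ uniformly, the right-hand side converges to
\[
2m\int_E\big(\cJ_t^{-1}-1\big)\,d\pi\ge(1-2m)\,\pi(E)\ge\frac\omega4 .
\]
This contradicts $\bar f^n\in\mathcal E_T$.
\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}

For $s>1$, the local theory of mean-field SVGD does not extend to general initializations. Vacuum leaves the coercivity of the dissipation intact, but it caps the rate at an exponent that ignores the smoothness of the data, and it can prevent $L^2$ convergence. A strictly positive initialization and a small bandwidth restore the local rates. Our results leave the following points unsettled.

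\begin{itemize}
\item \textbf{From lower to upper bounds.} Theorem~\ref{thm:main} bounds the entropy from below along a sequence of times only, and it needs $s>d/2$ and $s\ge3/2$. We have a matching upper bound only in the case of Proposition~\ref{prop:sharp}.
\item \textbf{From bounded to smooth counterexamples.} The density in Theorem~\ref{thm:L2} is not explicit and is merely bounded. We do not decide whether smooth data always converge in $L^2$.
\item \textbf{From small to arbitrary bandwidth.} We have not tracked the size of $h_0$ in Theorem~\ref{thm:positive}. Riesz kernels have no bandwidth, and for them we do not decide whether~\eqref{eq:local} holds for all smooth positive data.
\end{itemize}

\appendix

\section{Global well-posedness}\label{app:gwp}

The local theory follows the Lagrangian scheme of~\cite[Section~2]{CCCF26b}. The global bound comes from Lemma~\ref{lem:onesided}, whose proof does not involve the evolution.

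\begin{proof}[Proof of Proposition~\ref{prop:gwp}]
Fix $0<\beta<\min\{1,2s-2\}$. The operator $B$ maps $L^\infty$ to $C^{1,\beta}$. Moreover $v(x)=\int b(x,y)\rho(y)\,dy$, where $b(x,y)=-\nabla K(x-y)-K(x-y)\nabla V(y)$ satisfies
\[
|b(x,y)-b(x,y')|\lesssim|y-y'|\,\big(|x-y|^{\beta-d}+|x-y'|^{\beta-d}\big).
\]
If $\rho=X_\#\bar\rho$ and $\rho'=X'_\#\bar\rho$, their velocities therefore obey
\[
\|v-v'\|_{L^\infty}\lesssim\big(\|\rho\|_{L^\infty}+\|\rho'\|_{L^\infty}\big)\|X-X'\|_{L^\infty}.
\]
Consider the map that transports $\bar\rho$ by a given Lipschitz field and returns the velocity of the result. For a time depending only on $\|\bar\rho\|_{L^\infty}$, it preserves a ball of Lipschitz fields and contracts the uniform distance. Every bounded solution has a Lipschitz velocity and is thus a fixed point. This gives existence and uniqueness for as long as $\|\rho_t\|_{L^\infty}$ stays finite.

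Lemma~\ref{lem:onesided} with $k=k_0$ gives $Af_t\ge-C\|f_t\|_{L^1}\ge-C'$. By~\eqref{eq:lagr}, $f_t\le e^{C't}\|\bar f\|_{L^\infty}$, so the solution is global. Since $B$ is compact from $L^\infty$ to $C^1$, the velocity is continuous in time with values in $C^1$.

If $\bar\rho$ is smooth, then~\eqref{eq:lagr} shows that $f_t$ is as regular as $\nabla v$ in H\"older spaces. In turn, $\nabla v$ gains $\beta$ derivatives over $f$. Iterating gives smoothness.

Finally, let $\bar\rho^n\to\bar\rho$ weakly-$*$. On $[0,t]$ the solutions are uniformly bounded, and uniformly Lipschitz in time with values in $H^{-1}$. A subsequence converges weakly-$*$, uniformly in time. By compactness of $B$, the velocities converge in $C([0,t];C^1)$. The limit solves~\eqref{eq:SVGF}, so it is $\rho$, and the whole sequence converges. The flows and their Jacobians then converge uniformly.
\end{proof}

\section{Sharpness for \texorpdfstring{$s=2$}{s=2}}\label{app:sharp}

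We control the derivative of the logarithm of the density in the mass variable, as Kanel'~\cite{Kan68} did for viscous gases. A weight accounts for the zero.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By uniqueness, the solution is an even function of $x=x_1$ alone, and the points $0$ and $\frac12$ are fixed by the flow. The function $p:=v_x$ satisfies $p_{xx}=1-\rho$, and $I=\int_\T p_x^2\,dx$. We write $\cH(t)=\cH(\rho_t|\pi)$.

On $[0,\frac12]$ we use the mass variable $m=\int_0^x\rho_t\in[0,\frac12]$, which is constant along trajectories. Set $u:=x-m=p_x$ and $w:=-\log\rho$. As functions of $(t,m)$,
\[
w_t=p,\qquad u_m=e^w-1,\qquad w_{mt}=ue^w,\qquad\text{and hence}\qquad\partial_t(w_m^2)=2uu_{mm}.
\]
The function $u$ vanishes at both endpoints. The zero of $\rho_t$ remains nondegenerate. So, as $m\to0$ and locally uniformly in time, $w_m=O(m^{-1})$ and $\partial_m^iu=O(m^{1/3-i})$ for $i\le2$.

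Fix $\delta\in(0,1)$, and let
\[
\zeta:=\max_m|u|,\qquad\Phi:=1+\int_0^{1/2}m^{1+\delta}w_m^2\,dm .
\]
Two integrations by parts give
\begin{equation}\label{eq:Phi}
\Phi'=-2\int m^{1+\delta}u_m^2\,dm+\delta(1+\delta)\int m^{\delta-1}u^2\,dm\le2\zeta^2 .
\end{equation}
Since $u_m\ge-1$, the function $|u|$ decreases with slope at most one on one side of its maximum. Therefore
\begin{equation}\label{eq:Izeta}
I=2\int u^2(1+u_m)\,dm=2\int u^2\,dm\ge\tfrac23\zeta^3 .
\end{equation}

From here on, constants depend on $\delta$ and $\bar\rho$. We claim that
\begin{equation}\label{eq:Hzeta}
\cH=2\int_0^{1/2}(e^w-1-w)\,dm\lesssim\zeta^{1-\delta/2}\,\Phi^{1/2}.
\end{equation}
This is clear if $\zeta\ge\frac18$, because $\cH\le\cH(0)$. Otherwise the average of $e^w$ over $[\frac14,\frac12]$ lies in $[\frac12,\frac32]$, so $|w|\le1$ somewhere in that interval. The Cauchy--Schwarz inequality then gives
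\[
|w(m)|+\int_m^{1/2}|w_m|\lesssim m^{-\delta/2}\,\Phi^{1/2}.
\]
The part of the integral in~\eqref{eq:Hzeta} over $[0,\zeta]$ equals $u(\zeta)-\int_0^\zeta w$. Since $e^w-1-w\le w(e^w-1)=wu_m$, the remaining part is at most $-w(\zeta)u(\zeta)-\int_\zeta^{1/2}w_mu$. Both are $O(\zeta^{1-\delta/2}\Phi^{1/2})$, which proves the claim.

Let $y_n:=1+\max_{0\le i\le n}2^{i/2}\cH(2^i)$. By~\eqref{eq:diss} and~\eqref{eq:Izeta}, $\int_{2^n}^{2^{n+1}}\zeta^3\,dt\lesssim2^{-n/2}y_n$. H\"older's inequality and~\eqref{eq:Phi} then give $\Phi\lesssim(n+1)y_n^{2/3}$ on $[0,2^{n+1}]$. Also, $\zeta\lesssim2^{-n/2}y_n^{1/3}$ at some time in $[2^n,2^{n+1}]$. We apply~\eqref{eq:Hzeta} at that time. Since $\cH$ is nonincreasing,
\[
2^{(n+1)/2}\,\cH(2^{n+1})\lesssim(n+1)^{1/2}\,2^{n\delta/4}\,y_n^{2/3}.
\]
The right-hand side increases with $n$, so $y_{n+1}\lesssim(n+1)^{1/2}2^{n\delta/4}y_{n+1}^{2/3}$. Thus $y_n\lesssim2^{n\delta}$, and $\cH(t)=O(t^{-1/2+\delta})$.
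\end{proof}

\section{Global convergence from positive densities}\label{app:positive}

We make the bootstrap of~\cite{CCCF26a} uniform in the bandwidth. We then combine it with a comparison to the local equation, in the spirit of Oelschl\"ager's approximation of the porous medium equation~\cite{Oel90}.

In this appendix no constant depends on $h\in(0,1]$. Set $\sigma:=\rho-\pi$ and $\cR:=\cK^{1/2}$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $|a|_*:=\sum_\xi\langle\xi\rangle^s|\widehat a(\xi)|$. Since
\[
\Big|\frac{\langle h\xi\rangle^s}{\langle h\xi'\rangle^s}-1\Big|\le(1+h|\xi-\xi'|)^s-1\le C_sh\,\langle\xi-\xi'\rangle^s,
\]
Young's inequality for Fourier series gives, for multiplication by a function $a$,
\begin{equation}\label{eq:conj}
\|\cR^{\pm1}a\,\cR^{\mp1}-a\|_{L^2\to L^2}\le C_sh\,|a|_* .
\end{equation}
In particular, $\|\cR^{\pm1}(au)\|_{L^2}\lesssim|a|_*\|\cR^{\pm1}u\|_{L^2}$. It follows that
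\begin{equation}\label{eq:coercive}
\|\cR^{-1}v\|_{H^{i}}\lesssim\|\cR\sigma\|_{H^{i+1}}\quad(i\in\mathbb N),\qquad I\gtrsim\|\cR\nabla g\|^2_{L^2}\gtrsim\|\cR g\|^2_{H^1}\gtrsim\|\cR\sigma\|_{H^1}^2 .
\end{equation}
For the middle inequality, note that the mean of $g$ is controlled because $\int\cR g\,\cR^{-1}\pi=0$.

\begin{lem}\label{lem:energy}
Let $n\ge2$ be an integer and $r_n:=\frac{n+d}2+s+1$. Suppose that, at some time, a smooth solution satisfies $\rho\ge\lambda>0$, $C_sh|\rho|_*\le\lambda/2$ and $\|\sigma\|_{H^{r_n}}\le M_1$. Then
\[
\frac d{dt}\|\nabla^n\sigma\|_{L^2}^2\le C\|\sigma\|_{H^{r_n}}\|\nabla^n\sigma\|_{L^2}^2+CI,\qquad C=C(d,s,n,V,\lambda,M_1).
\]
\end{lem}

\begin{proof}
For $|\alpha|=n$ let $u=\partial^\alpha\sigma$. Then
\[
\frac12\frac d{dt}\|u\|^2_{L^2}=\int\partial^\alpha(\rho v)\cdot\nabla u,\qquad v=-\cK(\nabla\sigma+\sigma\nabla V).
\]
We expand by the Leibniz rule. By~\eqref{eq:conj}, the leading term is
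\[
-\int\rho\,\cK\nabla u\cdot\nabla u=-\big\langle(\cR^{-1}\rho\,\cR)\cR\nabla u,\cR\nabla u\big\rangle\le-\frac\lambda2\|\cR\nabla u\|_{L^2}^2 .
\]
Next consider the terms $\rho\,\cK\partial^\alpha(\sigma\nabla V)$, the terms $\partial^\beta\pi\,\partial^{\alpha-\beta}v$ with $\beta\ne0$, and the terms $\partial^\beta\sigma\,\partial^{\alpha-\beta}v$ with $1\le|\beta|\le\frac n2$. In each of them the first factor has bounded norm $|\cdot|_*$. By~\eqref{eq:conj} and~\eqref{eq:coercive}, they contribute at most
\[
C\|\cR\sigma\|_{H^n}\|\cR\sigma\|_{H^{n+1}}\le\eps\|\cR\sigma\|^2_{H^{n+1}}+C_\eps I
\]
for any $\eps>0$, where we interpolated $H^n$ between $H^1$ and $H^{n+1}$.

In the remaining terms $\partial^\beta\sigma\,\partial^{\alpha-\beta}v$, with $|\beta|>\frac n2$, we integrate by parts. When $\beta=\alpha$ we use $u\nabla u=\frac12\nabla u^2$. Fewer than $\frac n2+1$ derivatives then fall on $v$, and these are bounded in $L^\infty$ by $C\|\sigma\|_{H^{r_n}}$. So these terms contribute at most $C\|\sigma\|_{H^{r_n}}\|\sigma\|_{H^n}^2$.

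We sum over $\alpha$ with multinomial weights. As $\sigma$ has zero mean, the leading terms absorb $\eps\|\cR\sigma\|_{H^{n+1}}^2$ when $\eps$ is small.
\end{proof}

\begin{lem}\label{lem:decay}
If $\|\sigma_t\|_{H^n}\le M$ on $[0,\tau)$, then on this interval
\begin{equation}\label{eq:decay}
\cH(\rho_t|\pi)\le\cH(\bar\rho|\pi)\,e^{-ct}+CM^2\Big(\frac{h^{2s}}{1+t}\Big)^{\frac n{s-1}},
\end{equation}
where $c,C>0$ depend only on $d,s,n,V$.
\end{lem}

\begin{proof}
We split the frequencies at $|\xi|=R$. By~\eqref{eq:HL2} and~\eqref{eq:coercive},
\[
\cH\le C\max\{1,h^{2s}R^{2s-2}\}\,I+CM^2R^{-2n}.
\]
Choose $R$ so that the last term equals $\cH/2$. With $\cH_*:=2CM^2h^{2sn/(s-1)}$, this gives
\[
\frac{d\cH}{dt}\le-2c\,\cH\min\big\{1,(\cH/\cH_*)^{\frac{s-1}n}\big\}.
\]
If $\cH\ge\cH_*$ at time $t/2$, integration over $[0,t/2]$ yields the first term of~\eqref{eq:decay}. Otherwise, integration over $[t/2,t]$ yields the second.
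\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By mollification and Proposition~\ref{prop:gwp}, we may assume that $\bar\rho$ is smooth. We first take $n=n_0$ and $r=r_{n_0}$. Then $n-r>2s-2$ and $n-\frac d2>r+3$.

\smallskip\noindent\textbf{Step 1: (The local equation).}
Let $\varrho$ solve
\begin{equation}\label{eq:localeq}
\partial_t\varrho=\diver(\varrho\nabla\varrho+\varrho^2\nabla V),\qquad\varrho_0=\bar\rho .
\end{equation}
The ratio $\varphi=\varrho/\pi$ satisfies $\partial_t\varphi=\diver_\pi(\pi\varphi\nabla\varphi)$. By the maximum principle it stays between $\min\bar f>0$ and $\max\bar f$, so the equation is uniformly parabolic. The De Giorgi--Nash and Schauder estimates~\cite{LSU68} give a global solution, bounded in $H^{r+2}$ uniformly in time. Its entropy dissipation is $\int\pi^2|\nabla\varphi|^2$. By Poincar\'e's inequality and~\eqref{eq:HL2}, $\varrho_t\to\pi$ exponentially in $L^2$.

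Fix $\lambda>0$ and $M_1$ such that $\varrho_t\ge2\lambda$ and $\|\varrho_t-\pi\|_{H^{r+1}}\le M_1-1$ for all $t$. All constants so far depend only on the quantities listed in the theorem.

\smallskip\noindent\textbf{Step 2: (The high norm).}
For a constant $M>\|\sigma_0\|_{H^n}$ to be chosen, let $[0,\tau)$ be the maximal interval on which
\begin{equation}\label{eq:boot}
\min\rho_t>\lambda,\qquad\|\sigma_t\|_{H^{r+1}}<M_1,\qquad\|\sigma_t\|_{H^n}<M .
\end{equation}
There $\|\sigma_t\|_{L^2}^2\lesssim\cH(\rho_t|\pi)$ by~\eqref{eq:HL2}, with a constant independent of $M$. When the first term of~\eqref{eq:decay} is the larger one, we interpolate $H^r$ between $L^2$ and $H^{r+1}$. Otherwise we interpolate it between $L^2$ and $H^n$. This gives
\[
\|\sigma_t\|_{H^r}\le Ce^{-t/C}+C_M\Big(\frac{h^{2s}}{1+t}\Big)^{\frac{n-r}{2s-2}},
\]
where only $C_M$ depends on $M$. The last exponent is larger than one. Hence $\int_0^\tau\|\sigma_t\|_{H^r}dt\le C$ as soon as $h$ is small in terms of $M$.

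For small $h$, Lemma~\ref{lem:energy} applies on $[0,\tau)$. Gr\"onwall's inequality and $\int_0^\infty I\,dt\le\cH(\bar\rho|\pi)$ give $\|\sigma_t\|_{H^n}\le C_*$, with $C_*$ independent of $M$. We fix $M:=2C_*$.

\smallskip\noindent\textbf{Step 3: (The other two conditions).}
On $[0,\tau)$, the density $\rho$ solves~\eqref{eq:localeq} up to the source
\[
\diver\big(\rho\,(\cK-1)(\nabla\sigma+\sigma\nabla V)\big),
\]
whose $L^1$ norm is at most $C_Mh^2$. Equation~\eqref{eq:localeq} contracts $L^1$ distances, by Kato's inequality. Thus $\|\rho_t-\varrho_t\|_{L^1}\le C_Mh^2t$, which is at most $C_Mh$ for $t\le1/h$. For $t\ge1/h$, both densities are close to $\pi$, by Step~1 and~\eqref{eq:decay}. Therefore
\[
\sup_{t<\tau}\|\rho_t-\varrho_t\|_{L^1}\to0\qquad\text{as }h\to0 .
\]
Both densities are bounded in $H^{r+2}$, so by interpolation the same holds in $H^{r+1}$ and in $L^\infty$. For $h\le h_0$, all three conditions in~\eqref{eq:boot} hold with a margin. Hence $\tau=\infty$, and~\eqref{eq:positive} holds for $n=n_0$.

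\smallskip\noindent\textbf{Step 4: (Higher regularity).}
Suppose that~\eqref{eq:positive} holds for some $n\ge n_0$. Since $n-r_{n+1}>2s-2$, interpolation shows that $\|\sigma_t\|_{H^{r_{n+1}}}$ is bounded and integrable in time. The condition on $h$ in Lemma~\ref{lem:energy} does not depend on $n$. That lemma and Gr\"onwall's inequality bound $\|\sigma_t\|_{H^{n+1}}$, and Lemma~\ref{lem:decay} gives~\eqref{eq:positive} for $n+1$.
\end{proof}

\end{document}
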